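# Privacy-preserving Naïve Bayes classification without logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Vaidya, Kantarcıoğlu and Clifton showed that semi-honest parties can train and apply a Naïve Bayes classifier on partitioned data. Only the model is disclosed when the partition is horizontal, and only the predicted class when it is vertical. We give a short proof of this result, using simpler protocols that assume oblivious transfer and private channels. The data are nominal or bounded fixed-point values on which the classifier is defined. The main observation is that two classes can be compared, to any prescribed relative accuracy, by the sign of one integer polynomial, even when some attributes are Gaussian. No secure logarithm, secure division, rounding analysis or general circuit evaluation is then needed. Privacy holds against every semi-honest coalition. The vertical protocol runs in polynomial time, but uses longer words than the original.

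**Keywords** Privacy · Naïve Bayes · Partitioned data · Oblivious transfer · Secret sharing

## 1 Introduction

Organizations that may not pool their records can still benefit from a common classifier. Clinics with different patients hold a *horizontal* partition of a data set. A laboratory and an insurer that know different facts about the same people hold a *vertical* one. In either case, the joint computation should tell a participant only what follows from its own data and the agreed output.

Vaidya, Kantarcıoğlu and Clifton [17] obtained this guarantee for Naïve Bayes, for semi-honest parties that do not collude. Their main result concerns vertical partitions (their Theorem 7, which builds on Theorems 5 and 6). The parties hold the model in shares, and classifying an instance discloses only a class, whose score is maximal up to an arbitrarily small error. Their companion result for horizontal partitions (Theorem 4) discloses only the model parameters. Most of the work behind both proofs lies in imported subroutines, above all a secure logarithm, which also serves for division.

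We prove both results without these subroutines, assuming oblivious transfer and private channels. The argument has three parts.

1. Until a value is deliberately opened, every message carries a fresh random pad. A single simulation therefore covers all the protocols.
2. The parameters are fractions, and fractions can be added and multiplied without dividing.
3. Comparing two classes involves just one exponential. It can be replaced by a Taylor polynomial of odd degree. That polynomial is increasing on the whole real line, so it gives the right answer even where it approximates the exponential badly.

We obtain the privacy and accuracy guarantees of [17] for any number of parties and classes, and for nominal and bounded numeric attributes, whenever the classifier is defined. We also allow collusion. The protocols differ from those of [17], and we do not claim that they are faster. In particular, the bit cost of a classification is polynomial, rather than linear, in the number of attributes.

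Section 2 describes the classifier. Section 3 covers earlier work and the security model. Sections 4 and 5 treat horizontal and vertical partitions, and Sect. 6 concludes. The Appendix constructs the two subroutines that we use.

## 2 The Naïve Bayes classifier

There are $k$ classes, $q$ attributes and $N\le n$ training records, of which $n_j$ belong to class $j$. The prior of class $j$ is $\alpha_j=n_j/N$. An instance $x=(x_1,\dots,x_q)$ is assigned to a class that maximizes the score

$$p_j=\alpha_j\prod_a P(x_a\mid j).$$

### 2.1 Nominal attributes

A nominal attribute $a$ takes at most $r$ values. If $n_{jav}$ records of class $j$ have value $v$, then $P(v\mid j)$ is

$$\theta_{jav}=n_{jav}/n_j. \tag{1}$$

Zero counts $n_{jav}$ are allowed.

### 2.2 Numeric attributes

After fixed-point scaling, all numeric values are integers in $[-B,B]$, where $B\ge2$. Let $S_{ja}$ and $Q_{ja}$ be the sum and the sum of squares of attribute $a$ over class $j$. Then $P(\cdot\mid j)$ is the normal density with

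$$\mu_{ja}=\frac{S_{ja}}{n_j},\qquad \sigma_{ja}^2=\frac{n_jQ_{ja}-S_{ja}^2}{n_jn_j'}. \tag{2}$$

Here $n_j'$ is $n_j$ or $n_j-1$. Both conventions occur in [17], and either may be used.

Throughout, we assume that the classifier is defined: the denominators above are nonzero and, when an instance is classified, so are the variances. The numbers $k,q,r,n,B$ are public. Put $R=n^2B^2$. Every parameter $\alpha,\theta,\mu,\sigma^2$ has been written as a fraction of integers

$$X/Y,\qquad |X|\le R,\quad 1\le Y\le R. \tag{3}$$

## 3 Related work in privacy-preserving computation

One line of research protects records by perturbing them [1]. The cryptographic line, to which [17] belongs, began with the decision-tree protocol of Lindell and Pinkas [14]. Their secure logarithm reduces the range of its argument with a garbled circuit and then evaluates a Taylor polynomial obliviously. The proof in [17] imports this protocol, a homomorphic scalar product and general circuit evaluation.

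Bost et al. [5] and Resende et al. [16] give simple Naïve Bayes protocols for the case where one party knows the model and can take logarithms locally. In the vertical problem nobody knows the model. Aslett, Esperança and Holmes [2] identify division and exponentiation as the obstacles to encrypted Gaussian Naïve Bayes, and change the statistical model to avoid them.

The existence of private protocols also follows from the completeness theorems of Yao [20] and of Goldreich, Micali and Wigderson [11]. Written out, that route needs a circuit compiler together with circuits for arithmetic, division and the logarithm, and an analysis of their rounding errors. Our cryptographic core is the familiar one from [11]. The saving is that exact arithmetic and Lemma 2 replace the numerical algorithms and their analysis.

The tools we use are known, and we reprove the cryptographic ones.

- Multiplication by oblivious transfer is due to Gilboa [9].
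- Simulating intermediate messages and resharing only at the end is the method of Bogdanov, Laur and Willemson [4].
- Extracting bits from shares by binary addition is standard; see [6].
- The horizontal protocol combines the multiplicative mask of Bar-Ilan and Beaver [3] with the modular encoding of fractions used by Fouque, Stern and Wackers [8]; see also [12]. Yang and Wright [19] treat the same ratio problem for Bayesian networks. Kiltz, Leander and Malone-Lee [13] treat it for means, and show that earlier solutions leak information.

The facts about Taylor polynomials in Lemma 2 are classical. Our contribution is their use to reduce a Gaussian Naïve Bayes comparison to one sign test, which we have not seen elsewhere.

### 3.1 Secure multiparty computation

Parties $P_1,\dots,P_m$, with $m\ge2$, communicate over private channels. They are *semi-honest*: they follow the protocol, but a coalition may pool what its members see. The *view* of a coalition consists of its inputs, its random choices and the messages it receives.

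**Definition 1** ([10]) A protocol *privately computes* a functionality $f$ if there is a polynomial-time simulator $\mathcal S$ such that, for every coalition $I$ and input vector $\bar x$, the pair $(\mathcal S(I,\bar x_I,f_I(\bar x)),f(\bar x))$ is computationally indistinguishable from the pair consisting of the real view of $I$ and the real outputs.

In an *oblivious transfer* [7], a sender offers two strings and a receiver obtains the one it chooses. The sender learns nothing, and the receiver learns nothing about the other string. We assume a private protocol for this task, as does [17]. The only cryptographic theorem we cite is the following case of sequential composition.

**Theorem 1** ([10, Chap. 7]) *Suppose a protocol privately computes $f$ when its oblivious transfers are carried out one after another by a trusted party. Then it still does so when each transfer is replaced by a private protocol for oblivious transfer.*

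We therefore treat transfers as ideal from now on.

### 3.2 Shares and pads

Fix a public modulus $M$. An integer $y$ is *shared* if each $P_i$ holds a residue $y_i$ and $\sum_i y_i\equiv y\pmod M$. The shares need not be random. In particular, a value known to one party is already shared, with the other parties holding $0$. Linear combinations with public coefficients are computed locally. There are two kinds of interaction.

**Padded call.** A sender holds $v$, a receiver holds $b$, and $g$ is a public, efficiently computable function. The sender draws a fresh uniform *pad* $\rho\in\mathbb Z_M$, and the receiver obtains $g(v,b)+\rho$. Nothing else is disclosed. The two parties now have shares $-\rho$ and $g(v,b)+\rho$ of $g(v,b)$. Our protocols need only two cases:

- $g=0$, which is an ordinary message;
- $g(v,b)=bv$ for a bit $b$, which is an oblivious transfer of the pair $(\rho,\rho+v)$.

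**Opening.** The parties first *refresh* the shared value: each sends a fresh pad to every other party, subtracts the pads it sent from its share, and adds those it received. They then announce their new shares.

From padded calls alone, the Appendix computes shares of a product of shared values. When $M$ is a power of two, it also computes shares of the bit $[y<0]$ for a shared $y$ with $|y|<M/2$.

**Lemma 1** *Consider a public sequence of deterministic local steps, padded calls and openings, in which the opened values are determined by the inputs.*

*(a) The view of any coalition can be sampled exactly from its inputs and the opened values.*

*(b) Suppose the protocol ends by refreshing some values and outputting the new shares. Then the outputs are independent uniform sharings of those values. Given also the coalition's own output shares, its view can be sampled with the correct joint distribution.*

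*Proof* Let $I$ be the coalition. If it contains every party, run the protocol. Otherwise fix $h\notin I$. We extend the view one step at a time, giving each new piece the distribution it has conditional on the entire earlier execution. Local steps add nothing.

Consider a padded call. If the sender is in $I$, draw its pad, and compute the result if the receiver is also in $I$. If only the receiver is in $I$, give it a uniform residue. This is correct because the pad is fresh.

Consider an opening of $y$, and fix all its pads except the $m-1$ sent by $P_h$. Each party other than $P_h$ adds a different one of these to its share. The new shares therefore form a uniform sharing of $y$, independent of everything fixed so far. So draw the other pads, draw a uniform sharing of $y$, and for each $i\in I$ solve for the pad from $P_h$ that yields the new share of $P_i$. This proves (a).

Solving for those pads uses only the new shares held by $I$, which proves (b). □

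## 4 Privacy-preserving Naïve Bayes for horizontally partitioned data

Each party holds some of the records. The output is any agreed list of model parameters, for example all of them, each in lowest terms.

### 4.1 Building the classifier model

Let $M>2R^2$ be a public prime of $O(\log R)$ bits. The statistics $N,n_j,n_{jav},S_{ja},Q_{ja}$ are sums over records, so their local values are already shares of their global values. Nominal and numeric attributes are handled alike.

**Algorithm 1** Disclosing one parameter

1. Compute shares of its numerator $X$ and denominator $Y$ as in Sect. 2. Only a variance requires products.
2. Each $P_i$ draws a fresh uniform nonzero residue $s_i$. Multiply $X$ and $Y$ by $s_1,\dots,s_m$ in turn.
3. Open $sX$ and $sY$, where $s=s_1\cdots s_m$.
4. Output the fraction of the form (3) that is congruent to $\tau=(sX)(sY)^{-1}$ modulo $M$.

Step 4 is rational reconstruction [18]: for a prime $M>2R^2$, the extended Euclidean algorithm recovers a fraction of the form (3) from its residue in polynomial time.

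### 4.2 Evaluating an instance

Once the model is public, the owner of an instance classifies it without communication.

### 4.3 Proof of security

**Theorem 2** *Assume oblivious transfer. For horizontally partitioned data as in Sect. 2, Algorithm 1 privately computes the exact values of the chosen parameters, against any semi-honest coalition.*

*Proof* Both $s$ and $Y$ are invertible modulo $M$, so $\tau$ is the residue of $X/Y$. If another fraction $X'/Y'$ of the form (3) has this residue, then $M$ divides $XY'-X'Y$. That integer has absolute value at most $2R^2<M$, so it is zero. Hence the output is correct.

Treat the $s_i$ as additional inputs. By Lemma 1(a), it suffices to sample the coalition's $s_i$ together with the opened pair. We may assume that some party is outside the coalition. Its factor makes $sY$ a uniform nonzero residue, independent of the coalition's $s_i$. The opened pair is thus $(\tau y,y)$ for an independent uniform $y\ne0$, and $\tau$ is determined by the output. Different parameters use independent masks. □

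### 4.4 Effect of collusion and cost

In [17, Sect. 4.5.1], two colluding parties can recover the global counts, and a multiparty logarithm is suggested as a remedy. Theorem 2 gives the desired protection without one. Each parameter costs $O(m^2\log R)$ transfers of $O(\log R)$-bit strings.

## 5 Privacy-preserving Naïve Bayes for vertically partitioned data

The parties now hold different columns of the same $N=n$ aligned records, and $P_1$ holds the class labels. The holder of attribute $a$ also holds the entry $x_a$ of each new instance. Fix a public accuracy $0<\delta<1$. The modulus is $M=2^w$, with $w$ chosen in Sect. 5.2.

A *shared fraction* is a pair of shared integers $(X,Y)$ with $Y>0$. Shared fractions are added, subtracted and multiplied by the school rules, without cancelling. A positive fraction is inverted by exchanging $X$ and $Y$. The sign of a fraction is the sign of $X$.

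### 5.1 Building the classifier model

**Algorithm 2** Sharing the parameters

1. $P_1$ counts the $n_j$ locally.
2. For each record and class $j$, let $b$ be the bit, known to $P_1$, that says whether the record is in class $j$. For each attribute $a$, let $d$ be the record's value.
   - If $a$ is nominal, compute shares of $b\cdot[d=v]$ for every value $v$.
   - If $a$ is numeric, compute shares of $bd$ and $bd^2$.
3. Sum over the records to obtain shares of $n_{jav}$, $S_{ja}$ and $Q_{ja}$.
4. Compute the numerators and denominators of Sect. 2, and refresh them.

Each product in step 2 takes at most one padded call.

### 5.2 Evaluating an instance

Up to a positive factor common to all classes, $p_j^2$ equals $W_j=A_je^{-D_j}$, where

$$A_j=\alpha_j^2\prod_{a\text{ nominal}}\theta_{jax_a}^2\prod_{a\text{ numeric}}\frac1{\sigma_{ja}^2},\qquad D_j=\sum_{a\text{ numeric}}\frac{(x_a-\mu_{ja})^2}{\sigma_{ja}^2}. \tag{4}$$

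Both $A_j$ and $D_j$ are fractions. Each of the $q+1$ factors of $A_j$ is zero or lies in $[1/R,R]$. The ratio of two nonzero $A_j$ therefore lies in $[1/H,H]$, where $H=R^{2q+2}$.

Put $\eta=\delta/k$. Let $u$ be the least odd integer with $2^u\ge 2H^3/\eta$, and let

$$T(z)=\sum_{i=0}^{u}\frac{z^i}{i!}.$$

The next lemma places no bound on the exponents. This is why no range reduction is needed.

**Lemma 2** *Let $A,A'\ge0$, with $A'/A\in[1/H,H]$ if both are nonzero. For real $D,D'$, put*

$$W=Ae^{-D},\qquad W'=A'e^{-D'},\qquad \Phi=A'\bigl(A\,T(D'-D)-A'\bigr).$$

*If $\Phi\ge0$, then $W\ge W'$. If $\Phi<0$, then $W<(1+\eta)W'$.*

*Proof* If $A'=0$, then $\Phi=0$ and $W'=0$. If $A=0<A'$, then $\Phi<0$ and $W=0<W'$. Otherwise put $\lambda=A'/A$ and $z=D'-D$. Then $W/W'=e^z/\lambda$, and $\Phi$ has the sign of $T(z)-\lambda$.

By Taylor's theorem, for every real $t$ there are real $\xi,\zeta$ with

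$$T(t)=e^t-e^{\xi}\frac{t^{u+1}}{(u+1)!},\qquad T'(t)=e^t-e^{\zeta}\frac{t^{u}}{u!}.$$

Since $u$ is odd, the first formula gives $T(t)\le e^t$. So $\Phi\ge0$ implies $e^z\ge\lambda$, which is the first claim. The second formula gives $T'(t)>0$ for $t<0$. For $t\ge0$ we have $T'(t)\ge1$, so $T$ is increasing on $\mathbb R$.

Let $z_0=\ln((1+\eta)\lambda)$. Then $e^{|z_0|}\le2H$, and

$$e^{z_0}-T(z_0)\le\sum_{i>u}\frac{|z_0|^i}{i!}\le\frac{e^{2|z_0|}}{2^{u+1}}\le\frac{2H^2}{2^u}\le\frac\eta H\le\eta\lambda .$$

Hence $T(z_0)\ge\lambda$. If $\Phi<0$, then $T(z)<T(z_0)$, so $z<z_0$ and $W/W'<1+\eta$. □

The classifier keeps a current winner and tests each remaining class against it. All values stay shared until the last step.

**Algorithm 3** Classifying an instance

1. For each class $j$ and nominal attribute $a$, compute the numerator of $\theta_{jax_a}$ as $\sum_v[x_a=v]\,n_{jav}$.
2. Compute the fractions $A_j$ and $D_j$ by (4). Set $(c,A,D)\leftarrow(1,A_1,D_1)$.
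3. For $j=2,\dots,k$:
   - Compute $\Phi=A_j\bigl(A\,T(D_j-D)-A_j\bigr)$ and the bit $\beta=[\Phi<0]$.
   - Replace each of the five integers $y$ representing $(c,A,D)$ by $y+\beta(y'-y)$, where $y'$ is the corresponding integer of $(j,A_j,D_j)$.
4. Open $c$.

It remains to choose $w$. Define the *size* of a pair $(X,Y)$ as $\log_2\max(|X|,Y)$. The size of a sum, difference or product is at most one more than the sum of the two sizes. Thus $A_j$ and $D_j$ have size $O(q\log R)=O(u)$. The same holds for $A$ and $D$, which are always copies of such pairs.

Evaluate $T(z)$ by starting from $t=1$ and setting $t\leftarrow1+zt/i$ for $i=u,\dots,1$. Each step adds $O(u)$ to the size, so $\Phi$ has size $O(u^2)$. These bounds depend only on public quantities. We can therefore fix $w=O(u^2)$ in advance so that the numerator of $\Phi$ always has absolute value below $2^{w-1}$. Every sign test is then exact.

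### 5.3 Proof of security

**Theorem 3** *Assume oblivious transfer. For vertically partitioned data as in Sect. 2, Algorithm 2 privately computes uniform sharings of the numerator and denominator of every prior, conditional probability, mean and variance, against any semi-honest coalition.*

*Proof* The sums in step 3 are the definitions of the statistics, so the right values are shared. All interaction consists of padded calls, nothing is opened, and the outputs are refreshed. Apply Lemma 1(b). □

**Theorem 4** (Main theorem) *Assume oblivious transfer, and let $0<\delta<1$. For vertically partitioned data as in Sect. 2, with nonzero variances, run Algorithm 2 and then Algorithm 3 on any public number of instances. Against any semi-honest coalition, this privately computes one class $c$ per instance. The class is determined by the data, the instance and the public parameters, and satisfies*

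$$p_c\ge(1-\delta)\max_jp_j .$$

*The running time is polynomial in the input size, the security parameter and $\log(1/\delta)$.*

*Proof* We claim that once classes $1,\dots,j$ have been considered,

$$W_c\ge(1+\eta)^{-(j-1)}\max_{i\le j}W_i .$$

This holds for $j=1$. By Lemma 2, a winner that is kept has value at least $W_j$. If the winner is replaced, the new value is $W_j$, which exceeds the old value divided by $1+\eta$. The claim follows by induction. Since $(1+\eta)^k\le e^\delta$, taking square roots gives

$$p_c\ge e^{-\delta/2}\max_jp_j\ge(1-\delta)\max_jp_j .$$

The sequence of steps is public and consists of local steps, padded calls and one opening per instance. The pads change the shares but never the shared values, so each opened class is determined by the inputs. Lemma 1(a) now simulates any coalition from its inputs and these classes. The running time is counted in Sect. 5.5. □

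This completes the proof of the main result. Like [17], Theorem 4 allows an error when two scores are nearly tied. The following supplement removes that error. It cites a transcendence estimate that is used nowhere else.

**Corollary 1** *Under the hypotheses of Theorem 4, there is a public $\delta$ with $\log(1/\delta)=O((q\log R)^2)$ for which $c$ is always the least index maximizing $p_j$.*

*Proof* The rational case of [15, Theorem 1] gives an absolute constant $C$ with the following property. Let $L\ge1$, and let $\lambda$ and $z\ne0$ be rationals whose numerators and denominators have absolute value at most $e^L$. If $|z|\le L$, then $|e^z-\lambda|\ge e^{-CL^2}$.

By Lemma 2, a comparison can be wrong only if $\Phi<0$ although $W\ge W'$. In the notation of its proof, this means $T(z)<\lambda\le e^z<(1+\eta)\lambda$. Then $z\neq0$, $|z|\le\ln(2H)$ and $|e^z-\lambda|<\eta H$. The size bounds of Sect. 5.2 allow $L=O(q\log R)$, independently of $\delta$. Choosing $\delta\le e^{-CL^2}/H$ therefore excludes this case. □

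*Remark* Lemma 1 also replaces the separate simulations in [17, Theorems 5–7] for the protocols printed there, provided their components are granted. Suppose that scalar product, table lookup, square, logarithm and quotient privately return random shares of the intended values, and that the final circuit is private. Each of those routines is then a padded call. So are lines 15–31 of their Protocol 5, with pads $-r_j$: one party sees only semantically secure ciphertexts, and the other receives fresh encryptions of padded values. Lemma 1 simulates everything before the final circuit, which adds only the class.

Theorems 3 and 4 need none of these premises. The premise about quotients is problematic for the printed routine, which exponentiates shares as real numbers although they add up correctly only modulo the field size.

### 5.4 Effect of collusion on security

Lemma 1 places no restriction on the coalition. Even $m-1$ parties together learn only what follows from their own inputs and the announced classes.

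### 5.5 Communication and computation cost

We have $u=O(q\log R+\log(k/\delta))$ and $w=O(u^2)$. Every transfer carries $w$-bit strings, and a product or a sign test takes fewer than $m^2w$ transfers.

Training uses at most $rkn$ transfers for a nominal attribute and $2kn+O(km^2w)$ for a numeric one. Counted in words, the terms proportional to $n$ match those of [17].

A classification does not revisit the records. It uses $O(k(qr+u))$ products, $k-1$ sign tests and one opening. Local work consists of a polynomial number of operations on $w$-bit integers. The word length grows quadratically with $q$, which is the cost of never rounding.

## 6 Conclusion

For semi-honest parties with oblivious transfer, private Naïve Bayes rests on one simulation argument and one inequality for the exponential series. A horizontal model is disclosed through masked fractions, and a vertical prediction takes $k-1$ sign tests. We have not treated malicious parties. It would also be useful to find an equally short proof for a protocol whose classification cost in bits is linear in the number of attributes.

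## Appendix: Secure computation subroutines

Both routines consist of local steps and padded calls in a public order. Lemma 1 covers their privacy, so only correctness needs checking. Let $w=\lceil\log_2M\rceil$, and represent residues by $0,\dots,M-1$.

### A.1 Products

Suppose $y$ is shared and $P_l$ knows a bit $b$. Then $by\equiv\sum_i by_i$. Party $P_l$ computes its own term, and one padded call shares each of the other $m-1$ terms. Adding gives shares of $by$.

If $P_l$ knows a residue $s=\sum_{t<w}2^tb_t$, compute $sy=\sum_t2^t(b_ty)$.

If $s$ is shared, compute $sy\equiv\sum_l s_ly$. This takes $m(m-1)w$ transfers.

### A.2 Sign

Let $M=2^w$. We first split a shared $y$ as $y\equiv t+2z$, where $t\in\{0,1\}$ and $z$ are shared. Start with $t=z=0$. For $i=1,\dots,m$, party $P_i$ writes its share as $y_i=b+2h$ with $b\in\{0,1\}$. The parties compute shares of the carry $\gamma=bt$ by A.1 and set

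$$t\leftarrow t+b-2\gamma,\qquad z\leftarrow z+h+\gamma .$$

The new $t$ is the exclusive or of $b$ and the old $t$, so it is still a bit. The quantity $t+2z$ increases by $y_i$. After the last party, $t+2z\equiv y$.

Split $z$ in the same way, and continue for $w$ splittings in all. This gives shared bits $t_0,\dots,t_{w-1}$ with

$$y\equiv\sum_{i<w}2^it_i\pmod{2^w}.$$

If $|y|<2^{w-1}$, then $t_{w-1}=[y<0]$. The routine takes $m(m-1)w$ transfers.
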